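# The price of polynomial time for regression trees

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** – We study regression trees on $\mathbb R^d$ whose questions are polynomial inequalities of bounded degree. The progressive mixture over all such trees pays a Kullback–Leibler penalty of order $k\log N/N$ for a tree with $k$ leaves, but it is a sum of exponentially many terms. We construct a polynomial-time estimator whose penalty for a tree of depth $h$ is essentially $kh^{r-1}/N$. Here $r=\lceil d/2\rceil$ for linear questions and $r=d$ for any higher degree. Under the planted clique conjecture for $r$-uniform hypergraphs, we prove that these exponents cannot be improved, even for a well-specified model. In particular, oblique trees can be estimated at the minimax rate in polynomial time in the plane, but not in dimension three unless planted cliques can be detected in ordinary graphs.

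**RÉSUMÉ.** – Nous construisons un estimateur calculable en temps polynomial dont la pénalité, pour un arbre de régression à $k$ feuilles et de profondeur $h$ sur $\mathbb R^d$, est essentiellement $kh^{r-1}/N$. On a $r=\lceil d/2\rceil$ pour des questions linéaires et $r=d$ en degré supérieur. Sous la conjecture de la clique plantée dans les hypergraphes, ces exposants sont optimaux.

## 1. INTRODUCTION

The progressive mixture of Catoni and of Barron and Yang (see [6]) was applied to regression trees by Blanchard [3]. With a prior depending on the design, he obtained an oracle inequality for every exchangeable sample. Its penalty is of order $k\log N/N$ for a tree with $k$ leaves, provided the questions have bounded Vapnik–Chervonenkis dimension. When the question at each node is fixed beforehand, the mixture is computed by the recursion of [25]. When the questions have to be chosen, no such recursion was found in [3], and a Metropolis chain was proposed in its place.

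Our aim is to decide how much of this inequality any polynomial-time method can retain. For axis-parallel questions in fixed dimension, dynamic programming over rectangles gives efficient estimators with nearly optimal risk [4, 8]; see also [13, 26]. This depends on there being only polynomially many cells, which fails as soon as oblique splits are allowed. Greedy oblique trees are analysed in [7], where they are compared with expansions in ridge functions rather than with the best tree.

We treat questions of any fixed degree $m$ on $\mathbb R^d$. For trees with $k$ leaves and depth $h$, the best penalty available in polynomial time turns out to be

$$
\frac{k\,h^{r-1}}{N},\qquad\text{where}\quad r=\begin{cases}\lceil d/2\rceil&\text{if } m=1,\\ d&\text{if } m\ge2,\end{cases}\tag{1}
$$

up to logarithms and, when $m\ge2$, an arbitrarily small power of $h$. The upper bound is an oracle inequality with leading constant one, valid for all exchangeable samples. The lower bound applies to all polynomial-time estimators, whether or not they output a tree. It assumes the planted clique conjecture, and it covers the range where $N$ is polynomially larger than $kh^{2r-1}$. Thus depth, which has no effect on the minimax rate, governs the cost of efficient computation.

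Several of our tools come from earlier work. The estimator combines the design-dependent prior of [3] (see also [24]) with the "specialists" of Freund, Schapire, Singer and Warmuth [14], which Chatterjee and Goswami [9] used on dyadic rectangles. Kur and Putterman [21] used a polynomial family of simplices to make convex regression efficient. Statistical lower bounds from planted cliques go back to Berthet and Rigollet [2], and to Zhang and Xia [27] for hypergraphs. A gap between efficient and inefficient improper learning was shown in [12] for halfspaces over sparse vectors. To our knowledge, neither half of (1) has been published for these trees.

Section 2 defines the estimator and reduces its analysis to a partitioning problem. That problem is solved in Section 3 for oblique trees and in Section 4 for higher degrees. Section 5 proves the lower bound. Section 6 shows how the penalty decreases when more time is allowed, and gives unconditional lower bounds for estimators that are polynomials in the labels. Section 7 discusses what is left open.

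## 2. A PROGRESSIVE MIXTURE OF LOCAL EXPERTS

Let $Z_i=(X_i,Y_i)$, $1\le i\le N$, take values in $\mathbb R^d\times\{0,\dots,c\}$, with $N\ge2$ and $c\geq 1$. Their joint law $P_N$ is assumed exchangeable. An estimator $Q$ predicts $Y_N$ from $X_N$ and $Z_1^{N-1}$, and its risk is

$$
R(Q)=E\,H\big(P_N(Y_N\in\cdot\mid X_N,Z_1^{N-1}),\ Q(\cdot\mid X_N,Z_1^{N-1})\big),
$$

where $H$ is the Kullback–Leibler divergence.

A *question* has the form "$g(x)>0$?", where $g$ is a polynomial of degree at most $m$. A *tree* $T$ is a finite binary tree in which each internal node has two children and carries a question. We write $k(T)$ for its number of leaves and $h(T)$ for its depth, with $h(T)=1$ for the trivial tree. A leaf is identified with the set of points that reach it. Attaching a distribution $\theta_u$ on $\{0,\dots,c\}$ to each leaf $u$ defines a conditional distribution $M_{T,\theta}(y\mid x)$.

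The integers $d,m,c$ are fixed. The letter $C$ denotes constants that depend only on them and on the fixed exponents $\alpha,\beta,\delta$ introduced later. Let $v$ be the dimension of the space of polynomials of degree at most $m$. By Sauer's lemma, the questions cut out at most $(N+1)^v$ subsets of a set of $N$ points. These *traces* can be listed in polynomial time, by adding one point at a time and testing each extension by linear programming.

A *dictionary* is a polynomial-time rule which, given $N$ and a set $V\subset\mathbb R^d$ of at most $N$ points, returns a family $\mathcal D$ of subsets of $V$ with $V\in\mathcal D$. The points are always supplied in lexicographic order, so that $\mathcal D$ depends only on $N$ and the set $V$. We have $|\mathcal D|\le N^b$ for a constant $b$. In this section $C$ may also depend on the dictionary.

Take $V=\{x_1,\dots,x_N\}$ and fix an integer $s\ge1$. Let $\mathcal E_j$ be the set of pairs $e=(S,\sigma)$, where $S\in\mathcal D$ and $\sigma$ is a partition of $S$ induced by a tree with at most $j$ leaves. Then

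$$|\mathcal E_j|\le N^b4^j(N+1)^{vj}\le N^{Cj}.$$

The *experts* are the elements of the disjoint union of $\mathcal E_1,\dots,\mathcal E_s$. When $s=1$, which is the main case, an expert is just a member of the dictionary.

The expert $e=(S_e,\sigma_e)$ predicts only at points $x\in S_e$. At time $t$ it uses Laplace's rule

$$p_{e,t}(y\mid x)=\frac{n_y+1}{n_0+\dots+n_c+c+1},$$

where $n_y$ counts the examples of class $y$ among $z_1^{t-1}$ that fall in the same cell of $\sigma_e$ as $x$. Start from the weights $w_1(e)=2^{-j}/|\mathcal E_j|$ for $e\in\mathcal E_j$, and put, for $x\in V$,

$$
q_t(y\mid x)=\frac{\sum_{e:\,x\in S_e}w_t(e)\,p_{e,t}(y\mid x)}{\sum_{e:\,x\in S_e}w_t(e)},\qquad
w_{t+1}(e)=w_t(e)\left(\frac{p_{e,t}(y_t\mid x_t)}{q_t(y_t\mid x_t)}\right)^{\mathbf 1\{x_t\in S_e\}}.
$$

This is the update of [14]. The estimator is the progressive average

$$
Q_s(y\mid x_N,z_1^{N-1})=\frac1N\sum_{t=1}^N q_t(y\mid x_N).
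$$

It is computed in $N^{Cs}$ arithmetic operations.

To measure how well the dictionary fits a tree $T$, consider the partitions of $V$ into sets $S_1,S_2,\ldots\in\mathcal D$ such that each $S_i$ meets some number $j_i\le s$ of leaves of $T$. Let $\kappa_s(T,V)$ be the least value of $\sum_i j_i$ over these partitions, and let $\kappa_s(T)$ be its supremum over all $V$ with $|V|\le N$.

**THEOREM 1.** – *For every exchangeable $P_N$,*

$$
R(Q_s)\le\inf_{T,\theta}\Big\{R(M_{T,\theta})+C\,\kappa_s(T)\,\frac{\log N}{N}\Big\}.
$$

*Proof.* – The update preserves the total weight, which is initially at most one. Hence $w_{N+1}(e)\le1$, and for $e\in\mathcal E_j$,

$$
\sum_{t:\,x_t\in S_e}\log\frac{p_{e,t}(y_t\mid x_t)}{q_t(y_t\mid x_t)}\le\log\frac1{w_1(e)}\le Cj\log N.\tag{2}
$$

Suppose a cell receives $n$ examples in all, of which $n_y$ have class $y$. For every distribution $\vartheta$, the product of the Laplace predictions in this cell satisfies

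$$
\binom{n+c}{c}^{-1}\binom{n}{n_0,\dots,n_c}^{-1}\ge (N+1)^{-c}\prod_y\vartheta(y)^{n_y}.\tag{3}
$$

Fix $T$ and $\theta$ for which the claimed bound is finite. For a nonempty set $\Lambda$ of leaves, define a tree $T_\Lambda$ as follows: erase the branches of $T$ that contain no leaf of $\Lambda$, then suppress the nodes left with a single child. Its leaves are indexed by $\Lambda$, and

$$
\text{a point sent by $T$ to a leaf $u\in\Lambda$ is also sent to $u$ by $T_\Lambda$.}\tag{4}
$$

Take a partition $(S_i)$ attaining $\kappa_s(T,V)$. By (4), the set $S_i$ with the partition induced by $T$ is an expert in $\mathcal E_{j_i}$. Each $x_t$ belongs to exactly one $S_i$. Summing (2) over these experts and using (3) in each of their cells gives

$$
\sum_{t=1}^N\log\frac{M_{T,\theta}(y_t\mid x_t)}{q_t(y_t\mid x_t)}\le C\kappa_s(T)\log N.\tag{5}
$$

The function $q_t$ depends only on $V$ and $Z_1^{t-1}$, and neither changes when $Z_t$ and $Z_N$ are transposed. By Jensen's inequality and exchangeability,

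$$
R(Q_s)-R(M_{T,\theta})\le\frac1N\sum_{t=1}^NE\log\frac{M_{T,\theta}(Y_N\mid X_N)}{q_t(Y_N\mid X_N)}=\frac1N\sum_{t=1}^NE\log\frac{M_{T,\theta}(Y_t\mid X_t)}{q_t(Y_t\mid X_t)}.
$$

Inequality (5) completes the proof. □

*Remark.* – Exact arithmetic on the weights is unnecessary. Round each updated weight down, with relative error at most $1/N$. The total weight stays at most one, and the right side of (5) increases by at most $2$.

## 3. OBLIQUE TREES

In this section $m=1$. The dictionary consists of the intersections of $d+1$ traces of questions. In particular it contains the intersection of $V$ with every open simplex.

**THEOREM 2.** – *With this dictionary, the polynomial-time estimator $Q_1$ satisfies, for every exchangeable $P_N$,*

$$
R(Q_1)\le\inf_{T,\theta}\Big\{R(M_{T,\theta})+C\,k(T)\,h(T)^{\lceil d/2\rceil-1}\,\frac{\log N}{N}\Big\}.
$$

We use McMullen's upper bound theorem [23] in the following form: for fixed $j$, a $j$-dimensional polytope with at most $n$ facets has $O(n^{\lfloor j/2\rfloor})$ vertices.

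*Proof.* – Fix $V$ and $T$, and write $k=k(T)$, $h=h(T)$. By Theorem 1 it suffices to partition $V$ into at most $Ckh^{\lceil d/2\rceil-1}$ members of $\mathcal D$, each contained in a leaf.

Choose a simplex $\Delta$ with $V$ in its interior. Replace each $g$ by $g-\varepsilon$, for a small $\varepsilon>0$. The answers on $V$ are unchanged, and now no $g$ vanishes at a point of $V$. After a further small perturbation, the questions and the facets of $\Delta$ define hyperplanes no $d+1$ of which have a common point.

Split $\Delta$ recursively according to $T$. Every nonempty cell obtained is a simple $d$-polytope with at most $h+d+1$ facets. When a hyperplane splits a cell, each old vertex goes to exactly one of the two new cells. The only new vertices are those of the section of the cell by the hyperplane, and they belong to both new cells.

This section has dimension $d-1$ and at most $h+d+1$ facets. It therefore has at most $Ch^{\lfloor(d-1)/2\rfloor}=Ch^{\lceil d/2\rceil-1}$ vertices. There are at most $k-1$ splits, so the numbers of vertices of the final cells add up to at most $Ckh^{\lceil d/2\rceil-1}$.

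The barycentric subdivision of a simple $d$-polytope has $d!$ simplices per vertex. Subdivide all the final cells in this way. For a sufficiently small generic vector $\tau$, each $x+\tau$ with $x\in V$ lies in the interior of exactly one simplex, and this simplex is in the same cell as $x$. The sets $\{x\in V:x+\tau\in\operatorname{int}\Delta'\}$, where $\Delta'$ ranges over the simplices, form the required partition. □

*Remark.* – For $d\le2$ the penalty is $Ck\log N/N$. This is the minimax order when $3\le k\le N^{1-\varepsilon}$, as the following variant of [3, Theorem 4] shows.

Let $X$ be uniform on $N$ points of a line. Form $j=\lfloor(k-1)/2\rfloor$ blocks of $B=\lfloor N/j\rfloor$ points. Give class $1$ to one uniformly chosen point in each block, and class $0$ to all other points. A tree with $2j+1$ leaves and logarithmic depth represents this rule.

Suppose $U$ points of a block are absent from the training sample. With probability $U/B$ the chosen point is one of them, and its posterior law is then uniform on them. The Bayes risk is thus at least $jE(U\log U)/(NB)$. Since $EU\ge B/e$, Jensen's inequality gives the lower bound $j\log(B/e)/(eN)$.

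## 4. QUESTIONS OF HIGHER DEGREE

**THEOREM 3.** – *Let $m\ge2$ and $\delta>0$. There is a dictionary for which the polynomial-time estimator $Q_1$ satisfies, for every exchangeable $P_N$,*

$$
R(Q_1)\le\inf_{T,\theta}\Big\{R(M_{T,\theta})+C\,k(T)\,h(T)^{d-1+\delta}\,\frac{\log N}{N}\Big\}.
$$

The usual substitute for a triangulation is the vertical decomposition. For $n$ surfaces and $d\ge5$, the bound of [19] on its size is $O(n^{2d-4+\delta})$, which is too large for our purpose. We need only partition a finite set, however, and we prove what is needed directly.

**LEMMA 1.** – *For every $\delta>0$ there is a dictionary with the following property. Given any $n\ge1$ questions, $V$ can be partitioned into at most $Cn^{d+\delta}$ members of $\mathcal D$, on each of which all the answers are constant.*

The proof relies on three known facts.

(a) (Guth [16, Theorem 0.3].) Let $\Gamma$ be a finite set of hypersurfaces of degree at most $m$ in $\mathbb R^d$, and let $D\ge1$. There is a nonzero polynomial $\Pi$ of degree at most $D$ such that each connected component of $\{\Pi\ne0\}$ meets at most $C_1|\Gamma|/D$ members of $\Gamma$. There are at most $C_2D^d$ components, by the Milnor–Thom bound. The constants $C_1,C_2$ depend only on $d$ and $m$.

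(b) ([1, Chapter 16].) Given $d$ and $D$, there is an integer $F$ such that, for every such $\Pi$, all these components are Boolean combinations of $F$ sets $\{g_1>0\},\dots,\{g_F>0\}$ with $\deg g_i\le F$.

(c) (Chazelle [10].) Given $n$ hyperplanes in a space of fixed dimension $w$, and $1\le t\le n$, one can cover the space in polynomial time by $O(t^w)$ possibly unbounded simplices, the interior of each of which meets at most $n/t$ of the hyperplanes.

*Proof of Lemma 1.* – Choose a constant $D$ so large that $\lambda=D/C_1\ge2$ and $4C_2D^d\le\lambda^{d+\delta}$. Take $F$ from (b).

*Brackets.* Let $W\subset V$ and let $\rho\ge2$ be an integer. We can compute in polynomial time at most $\rho^C$ pairs $A\subset B\subset W$, called brackets, with these properties:

- each pair satisfies $|B\setminus A|\le|W|/(F\rho)$;
- for every $g$ of degree at most $F$, some pair satisfies $A\subset W\cap\{g>0\}\subset B$.

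Similar families appear in [5]. If $F\rho>|W|$, list all the traces and take $A=B$. Otherwise apply (c), with $t=F\rho$, to the hyperplanes $\{g:g(x)=0\}$, $x\in W$, in the space of polynomials of degree at most $F$. For each simplex, let $A$ consist of the points $x$ such that $g(x)>0$ for all $g$ in its interior. Obtain $B$ by adding the points whose hyperplane meets the interior. Any $g$ can be moved into the interior of a simplex without changing its trace, by subtracting a small constant and then perturbing. Both properties follow.

*The dictionary.* For each integer $a$ with $1\le a\le\log_2N+1$, let $\rho$ be the least integer with $\rho^a>N$. Then $\rho\ge2$ and $\rho^a\le2^aN\le2N^2$. Call a subset of $W$ a *child* of $W$ if it belongs to the Boolean algebra on $W$ generated by the sets of some $F$ brackets of $W$. Each $W$ has at most $\rho^C$ children.

Put in $\mathcal D$, for each $a$, the set $V$ and its descendants over $2a$ generations. Add the singletons. Since $\rho^{2aC}\le(2N^2)^{2C}$, all this takes polynomial time.

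*The partition.* If $n>N$, use singletons. Otherwise let $a$ be the least integer with $\lambda^a>n$; it is one of the values considered above. Subtract a small generic positive constant from each of the $n$ polynomials. The answers on $V$ do not change. By Sard's theorem, the nonempty zero sets are now smooth hypersurfaces, and they are distinct and avoid $V$.

We recursively split pairs $(W,\Gamma)$, where $\Gamma$ is a set of these hypersurfaces and every question not represented in $\Gamma$ is constant on $W$. Start with $V$ and all the hypersurfaces. Stop when $W$ or $\Gamma$ is empty.

To split $(W,\Gamma)$, take $\Pi$ from (a), with components $O_i$. Choose a small generic $\tau$ such that, for all $x\in W$, we have $\Pi(x+\tau)\neq0$ and the answers at $x+\tau$ are those at $x$. Apply (b) to $\Pi(\cdot+\tau)$, and choose a bracket for each of the $F$ polynomials obtained. Let $W_0$ be the union of the $F$ sets $B\setminus A$, and put

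$$W_i=\{x\in W\setminus W_0:\ x+\tau\in O_i\},\qquad \Gamma_i=\{\text{members of $\Gamma$ meeting }O_i\}.$$

Outside $W_0$, each of the $F$ traces agrees with its set $A$. So $W_0$ and all the $W_i$ are children of $W$, and they partition $W$. A question whose zero set misses the connected set $O_i$ is constant on $W_i$. We may therefore continue with $(W_0,\Gamma)$ and with the pairs $(W_i,\Gamma_i)$.

A step of the first kind divides $|W|$ by at least $\rho$. A step of the second kind divides $|\Gamma|$ by at least $\lambda$. Hence a branch of the recursion contains at most $a$ steps of each kind, and all the final sets belong to $\mathcal D$. There are at most $2^{2a+1}$ possible sequences of kinds, and a step of the second kind offers at most $C_2D^d$ choices. The number of final sets is at most

$$2(4C_2D^d)^a\le2\lambda^{a(d+\delta)}\le2(\lambda n)^{d+\delta}.\qquad\square$$

*Proof of Theorem 3.* – Order the leaves of $T$ from left to right, and divide them into $\lceil k/h\rceil\le 2k/h$ runs of at most $h$ consecutive leaves. Consider an internal node above some leaf of a given run. Either it is an ancestor of the first or the last leaf of the run, or all its leaves belong to the run. There are thus at most $3h$ such nodes.

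Apply Lemma 1 to their questions. Each resulting set is either contained in one leaf of the run or disjoint from all of them. Keep the sets of the first sort. Doing this for every run partitions $V$, and gives $\kappa_1(T)\le C(k/h)h^{d+\delta}$. Now apply Theorem 1. □

## 5. OPTIMALITY AMONG POLYNOMIAL-TIME ESTIMATORS

Let $r$ be as in (1), and assume $r\ge2$ from now on. Let $\mathcal G_r(\nu)$ be the random $r$-uniform hypergraph on $\nu$ vertices whose edges are present independently with probability $1/2$. Let $\mathcal G_r(\nu,\omega)$ be obtained from it by adding all the edges inside a uniformly chosen set of $\omega$ vertices.

**Hypothesis $(\mathrm{PC}_r)$.** – *If $\omega_\nu\le\nu^a$ for some $a<1/2$, no randomized polynomial-time test between $\mathcal G_r(\nu)$ and $\mathcal G_r(\nu,\omega_\nu)$ has a sum of error probabilities at most $1/2$ for all large $\nu$.*

For $r=2$ this is the ordinary planted clique conjecture. For general $r$ it is implied by [22, Conjecture 1], a version of which appears in [27].

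**THEOREM 4.** – *Assume $(\mathrm{PC}_r)$. Let $0<\alpha\le\beta$ be rational numbers with $\beta+(2r-1)\alpha<1$, and put $k=\lfloor N^\beta\rfloor$, $h=\lfloor N^\alpha\rfloor$. Let $Q$ be any randomized polynomial-time estimator. For infinitely many $N$ there is an i.i.d. law $P_N$, whose conditional distribution is some $M_{T,\theta}$ with $k(T)\le k$ and $h(T)\le h$, such that*

$$
R(Q)\ge\frac{k\,h^{r-1}}{C\,N\log N}.
$$

We first show that a small tree can describe a large product set. Write $[n]=\{1,\dots,n\}$. Define $\varphi:\mathbb Z^r\to\mathbb R^d$ to be the identity if $m\ge2$. If $m=1$, put

$$\varphi(u)=(u_1,u_1^2,\dots,u_{r-1},u_{r-1}^2,u_r),$$

followed by a zero when $d$ is even. We identify $u$ with $\varphi(u)$.

**LEMMA 2.** – *Let $K=K_1\times\dots\times K_r\subset[n]^r$, with $\sum_j|K_j|\le\omega$. On $[n]^r$, the function $\mathbf 1_K$ is constant on the leaves of some tree with at most $2\omega+r$ leaves.*

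*Proof.* – For $j<r$, the condition $(u_j-a)(a'-u_j)>0$ is an admissible question. The complement of $K_j$ in $[n]$ is a union of at most $|K_j|+1$ intervals. Cut these intervals off one after another, for $j=1,\dots,r-1$, making each a leaf. Then split what remains by the $2|K_r|$ thresholds $u_r>a\pm\frac12$, $a\in K_r$. At most $2\omega+r-1$ questions have been used. □

*Proof of Theorem 4.* – Suppose that, for all large $N$, the risk of $Q$ is at most $\varepsilon=kh^{r-1}/(C_*N\log N)$ under all the laws in the statement. For a large enough constant $C_*$, we build a test contradicting $(\mathrm{PC}_r)$.

*Parameters.* Given $\nu$, put

$$
n=\lfloor\nu/r\rfloor,\quad \ell=\lceil\log_2n\rceil,\quad N=\big\lceil(\ell n^r)^{1/(1-\beta+\alpha)}\big\rceil,\quad J=\lfloor k/h\rfloor,\quad\omega=\lfloor h/4\rfloor .
$$

Then $\log\omega/\log\nu$ tends to $r\alpha/(1-\beta+\alpha)$, which is less than $1/2$.

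The grid $G=[n]^{r-1}\times[Jn]$ consists of $J$ blocks, each a translate of $[n]^r$, and $|G|\asymp N/\ell$. Choose $L=C_0\ell$ with $C_0$ a large integer. Among $2N$ independent uniform draws from $G$, a given point appears more than $L$ times with probability at most $2^{-L}$. With probability tending to one, this happens to no point of a given block. Put $\gamma=1/(2L)$.

Suppose each block $i$ contains a product set $K^{(i)}$ as in Lemma 2. Put $\eta_i=\gamma\mathbf 1_{K^{(i)}}$ and $\eta=\sum_i\eta_i$. Let $P_\eta$ be the law under which $X$ is uniform on $G$, $Y\in\{0,1\}$, and

$$E(\xi\mid X)=\eta(X),\qquad\text{where }\xi=2Y-1.$$

Separate the blocks by a balanced tree of thresholds, and use Lemma 2 in each block. The resulting tree has at most $J(2\omega+r)\le k$ leaves and depth at most $\lceil\log_2J\rceil+2\omega+r\le h$, for large $\nu$. So the risk bound applies to $P_\eta$. Write $\hat\eta(x)=2Q(1\mid x,Z_1^{N-1})-1$, and let $\|\cdot\|$ be the $L^2$ norm for the uniform law on $G$. Pinsker's inequality gives

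$$E\|\hat\eta-\eta\|^2\le2\varepsilon.\tag{6}$$

*From a hypergraph to a sample.* Fix $r$ disjoint groups of $n$ vertices of the input. Each $u\in[n]^r$ then names a possible edge, with one vertex in each group. Let $K$ be the product of the intersections of the planted clique with the groups, with $K=\emptyset$ if there is no planted clique. Given $K$, the edges in $K$ are present, and the other edges of $[n]^r$ are independent fair bits. Let $\pi$ be the law of $K$ in the planted case.

Choose a block $I$ uniformly at random. For $i\ne I$, draw $K^{(i)}$ from $\pi$, independently. The unknown set $K$ will play the part of $K^{(I)}$. Draw $2N$ uniform points of $G$, and label those outside block $I$ according to $P_\eta$.

Inside block $I$ we use a randomization of the kind found in [17]. Let $\mu_0$ be the uniform law on $\{0,1\}^L$, and let $\mu_1$ be the law of $L$ independent bits of mean $(1+\gamma)/2$. Since $(1+\gamma)^L\le2$, the measure $2\mu_0-\mu_1$ is a probability. For each $u$, draw a string from $\mu_1$ if the edge $u$ is present, and from $2\mu_0-\mu_1$ if it is absent. Given $K$, these strings are independent, with law $\mu_1$ on $K$ and $\mu_0$ elsewhere. Use the successive bits of the string of $u$ to label the successive visits to $u$, and use fair bits if the string runs out.

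As $2^L$ is polynomial in $\nu$, this can be simulated in polynomial time with negligible error. Given $I$ and all the sets $K^{(i)}$, the sample is within $o(1)$ of $P_\eta^{\otimes2N}$ in total variation. We may analyse the test as if it had exactly this law.

*The test.* Compute $\hat\eta$ on block $I$ from the first $N-1$ examples. Let $f$ equal $\hat\eta$ on this block and zero elsewhere. Declare that a clique is present if

$$
\Psi=\frac1N\sum_{t=N+1}^{2N}\big(2\xi_tf(X_t)-f(X_t)^2\big)\ \ge\ \frac\ell N .
$$

Given $I$, $\eta$ and $f$, the statistic $\Psi$ has mean $\|\eta_I\|^2-\|f-\eta_I\|^2$. Since $|f|\le1$, its variance is at most $9\|f\|^2/N$.

Without a planted clique, $\eta_I=0$. By Chebyshev's inequality, the probability of error is at most

$$\frac{9\|f\|^2}{N(\|f\|^2+\ell/N)^2}\le\frac9{4\ell}\longrightarrow0 .$$

With a planted clique, the sets $K^{(1)},\dots,K^{(J)}$ are i.i.d. and independent of $I$. Hence $I$ is independent of $(\eta,\hat\eta)$, and (6) yields $E\|f-\eta_I\|^2\le2\varepsilon/J$. With probability tending to one, each group contains at least $\omega/(2r)$ vertices of the clique. In that case

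$$
\|\eta_I\|^2\ge\zeta:=\frac{\gamma^2}{|G|}\Big(\frac{\omega}{2r}\Big)^r\asymp\frac{h^r}{\ell N}.
$$

For $C_*$ large we have $\varepsilon\le J\zeta/32$. Markov's inequality then gives $\|f-\eta_I\|^2\le\zeta/4$ with probability at least $3/4$.

When both events occur, $\Psi$ has mean at least $\frac34\|\eta_I\|^2$, and $\|f\|\le\frac32\|\eta_I\|$. Moreover $\ell/N\le\zeta/4$ for large $\nu$. Chebyshev's inequality bounds the conditional probability of error by $81/(N\zeta)$, which tends to zero.

The sum of the two error probabilities is at most $1/4+o(1)$. This contradicts $(\mathrm{PC}_r)$. □

*Remark.* – For $m=1$ and any $d\ge3$, the construction can be carried out in the first three coordinates. So the ordinary conjecture $(\mathrm{PC}_2)$ already excludes the minimax rate for oblique trees in all these dimensions.

## 6. LONGER COMPUTATIONS AND POLYNOMIAL ESTIMATORS

The parameter $s$ interpolates between the preceding bounds and the inequality of [3].

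**THEOREM 5.** – *Use the dictionary of Section 3 with $\delta=0$, or that of Section 4 with $\delta>0$. The estimator $Q_s$, computed in $N^{Cs}$ operations, satisfies the inequality of Theorem 1 with*

$$
\kappa_s(T)\le C\,k\,(k/s)^{r-1+\delta}(\log N)^{r+\delta}\quad\text{if }s<k=k(T),
$$

*and with $\kappa_s(T)\le k$ if $s\ge k$.*

*Proof.* – If $s\ge k$, use the single set $V$. If $s<k$, we sample leaves as in the construction of $\varepsilon$-nets [18]. Draw $p=\lceil(b+2)(k/s)\log N\rceil$ leaves of $T$ independently and uniformly, and let $\Lambda$ be the set obtained.

Consider a set $S\in\mathcal D$ meeting more than $s$ leaves, and one leaf $u$ that it meets. The probability that $\Lambda$ contains none of the other leaves met by $S$ is at most $e^{-ps/k}\le N^{-b-2}$. There are at most $N^{b+1}$ such pairs $(S,u)$. Hence we can choose $\Lambda$ so that every $S\in\mathcal D$ meeting more than $s$ leaves meets at least two leaves of $\Lambda$.

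The proofs of Theorems 2 and 3 partition $V$ into at most $Cp^{r+\delta}$ members of $\mathcal D$, each contained in a leaf of $T_\Lambda$. By (4), each of them meets at most one leaf of $T$ belonging to $\Lambda$. It therefore meets at most $s$ leaves of $T$, and $\kappa_s(T,V)\le Csp^{r+\delta}$. □

Planted cliques can be detected in quasi-polynomial time, so $(\mathrm{PC}_r)$ says nothing about large $s$. A common substitute is to regard polynomials of degree $s$ as a model for computations of length $N^{O(s)}$; see [20], and [11] for a similar trade-off in sparse tensor estimation. This correspondence is only a heuristic, but the two theorems below are unconditional.

Restrict the labels to $\{0,1\}$, and put $\xi_t=2Y_t-1$. A real statistic $f(x)$ has *degree $s$* if it is a polynomial of degree at most $s$ in $\xi_1,\dots,\xi_{N-1}$, whose coefficients are arbitrary functions of $x$ and $X_1^{N-1}$.

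**THEOREM 6.** – *Let $k\ge C$, $N\ge k^{2r}$ and $s\ge1$. For every statistic $f$ of degree $s$, there is an i.i.d. law whose regression function $\eta(x)=E(\xi\mid X=x)$ is given by a tree with at most $k$ leaves, and for which*

$$E\big(f(X_N)-\eta(X_N)\big)^2\ge\frac{k\,(k/s)^{r-1}}{CN}.$$

*Proof.* – Put $q=\lfloor k/(3r)\rfloor$ and $n=q^2$, and let $X$ be uniform on $[n]^r$. Divide $[n]$ into $q$ intervals of length $q$. Form each $K_j$ by choosing one uniform point in each interval, independently. Put $\eta_K=\gamma\mathbf 1_K$, where $\gamma^2=n^r/(2s^{r-1}N)\le1$. By Lemma 2, $\eta_K$ is given by a tree with at most $k$ leaves. Also

$$\zeta:=\|\eta_K\|^2=\gamma^2q^{-r}=\frac{q^r}{2s^{r-1}N}.$$

Let $E_0$ denote expectation when $\eta=0$. If $E_0\|f\|^2>\zeta$ we are done, so assume the contrary.

Relative to $\eta=0$, the training sample has likelihood ratio $\prod_{t<N}(1+\xi_t\eta_K(X_t))$. Average it over $K$ conditionally on $u\in K$, and let $\Phi_u$ be the part of degree at most $s$ in the labels. By orthogonality of the monomials in $\xi$,

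$$
E(f(u)\mid u\in K)=E_0\big(f(u)\Phi_u\big),\qquad E_0\Phi_u^2=\sum_{j=0}^s\binom{N-1}{j}E\langle\eta_K,\eta_{K'}\rangle^j ,
$$

where $K,K'$ are independent and both conditioned to contain $u$.

We have $\langle\eta_K,\eta_{K'}\rangle=\gamma^2n^{-r}\prod_{i\le r}O_i$, where the $O_i=|K_i\cap K_i'|$ are independent with law $1+\mathrm{Bin}(q-1,1/q)$. Since $Ee^{O_i}\le e^3$, we get $EO_i^j\le e^3j!$. Using $j!\le s^j$ for $j\le s$,

$$E_0\Phi_u^2\le e^{3r}\sum_{j=0}^s\frac{(j!)^{r-1}}{(2s^{r-1})^j}\le2e^{3r}.$$

Each $u$ belongs to $K$ with probability $q^{-r}$. The Cauchy–Schwarz inequality therefore gives

$$E\langle f,\eta_K\rangle\le C\gamma q^{-r}(E_0\|f\|^2)^{1/2}\le Cq^{-r/2}\zeta .$$

Thus $E\|f-\eta_K\|^2\ge\zeta(1-2Cq^{-r/2})\ge\zeta/2$ on average over $K$, and hence for some $K$. □

Theorems 4 and 6 concern samples that are large compared with the tree. If the model may be misspecified, this restriction can be removed for polynomial estimators. When $m\ge2$ nothing is lost in the exponent. The labels we use follow the pattern of Goldreich's local functions [15], on a hypergraph that our questions can realize.

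**THEOREM 7.** – *Put $w=d$ if $m\ge2$ and $w=\lfloor(d+1)/3\rfloor$ if $m=1$, and assume $w\ge2$. Let $0<\delta<1$, $k\ge C$ and $N\ge2$. Suppose that $Q(1\mid x,Z_1^{N-1})$ has degree at most $k^{\delta/(3w)}$. Then, for some i.i.d. law,*

$$
R(Q)-\inf_{k(T)\le k,\ \theta}R(M_{T,\theta})\ \ge\ \frac1C\min\Big\{1,\frac{k^{w-\delta}}{N}\Big\}.
$$

*Proof.* – Put $t=\lceil3w^3/\delta\rceil$, $n=\lfloor k/(2wt^w)\rfloor$ and $\varepsilon=\min\{1,k^{w-\delta}/N\}$. To $u\in\mathbb Z^w$ associate the polynomial $p_u(a)=\sum_ju_ja^{j-1}$. If $m\ge2$, use $u$ itself as the covariate. If $m=1$, use the $3w-1\le d$ coefficients of $p_u$ and $p_u^2$. In both cases, for integers $i$ and $a$, the condition $p_u(i)=a$ is given by the admissible question $\frac14-(p_u(i)-a)^2>0$.

Draw independent uniform signs $\sigma_i(a)$ for $i\in[t]$ and $a\in\mathbb Z$. With probability $1-\varepsilon$, take $u=0$ and a fair label. Otherwise take $u$ uniform in $[n]^w$, with

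$$E(\xi\mid u)=\tfrac12\prod_{i\le t}\sigma_i(p_u(i)).$$

*A good tree.* Some pattern $(\sigma_i(p_u(i)))_{i\le t}$ occurs on a fraction at least $2^{-t}$ of the grid. Cut off the point $0$, and then each set $\{p_u(i)=a\}$ that meets the grid and whose sign disagrees with this pattern. This uses at most $wt^wn+2\le k$ leaves. Predict the true law on the remaining leaf and a fair label on the others. Whatever the signs, the expected logarithmic loss is at most $\log2-\varepsilon/C$.

*Even covers.* Call a nonempty set $A\subset[n]^w$ an *even cover* if each set $\{u:p_u(i)=a\}$, $i\in[t]$, contains an even number of its points. For each $u\in A$ and each $i$, choose a partner $u'\in A\setminus\{u\}$ with $p_{u'}(i)=p_u(i)$. Two distinct polynomials of degree less than $w$ agree at fewer than $w$ places. So $u$ has at least $t/w$ distinct partners, attached to distinct indices $i$.

In a uniformly random ordering of $A$, the probability that fewer than $w$ of these partners precede $u$ is at most $w^2/t$. If $w$ of them do precede $u$, they and their indices determine $u$ by interpolation. Consequently, if $|A|=j$, there is an ordering in which all but at most $jw^2/t$ points are determined by $w$ earlier points and $w$ indices. The number of even covers of size $j$ is thus at most

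$$2^j\,n^{jw^3/t}\,(jt)^{wj}.$$

For $j\le k^{\delta/(3w)}+1$, this is at most $(Cn^{2\delta/3})^j$.

Condition on $X_N$ lying in the grid. The probability that $j$ given grid points all appear among $X_1,\dots,X_N$ is at most $((N\varepsilon+1)/n^w)^j\le(Cn^{-\delta})^j$. Hence, outside an event of probability $O(n^{-\delta/3})$, the sample contains no even cover of size at most $k^{\delta/(3w)}+1$, and $X_N$ differs from all the training points.

*The loss of $Q$.* Fix such a design, and a set $S\subset[N-1]$ with $|S|\le k^{\delta/(3w)}$. We claim that $\xi_N\prod_{i\in S}\xi_i$ has mean zero once the signs are averaged out. This is clear if one of the points involved is $0$. Otherwise, the points occurring an odd number of times among $(X_i)_{i\in S\cup\{N\}}$ form a set that contains $X_N$ and is not an even cover. Some sign then appears to an odd power, which proves the claim.

Put $f=2Q(1\mid\cdot)-1$. Since $|f|\le1$, it follows that $E(\xi_Nf(X_N))=O(\varepsilon n^{-\delta/3})$. Finally,

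$$-\log Q(Y_N\mid X_N,Z_1^{N-1})\ge\log2-\log\big(1+\xi_Nf(X_N)\big)\ge\log2-\xi_Nf(X_N).$$

For some choice of the signs, the expected loss of $Q$ is therefore at least $\log2-O(\varepsilon n^{-\delta/3})$. Comparing with the tree above proves the theorem for large $k$. □

## 7. DISCUSSION

These results settle the computational question left by [3] for polynomial questions in fixed dimension, subject to $(\mathrm{PC}_r)$ on the negative side. A mixture over local experts recovers the penalty $k\log N/N$ for all oblique trees in the plane. In every fixed dimension and degree, it recovers this penalty up to logarithms for trees of logarithmic depth. For deep trees, Theorem 4 shows that a factor $h^{r-1}$ must be paid. In particular, no Markov chain run for polynomial time can approximate the full mixture well enough to inherit its risk bound, whatever its moves or annealing schedule.

Our estimator is not proposed as a practical method, since the degree of its running time grows with $d$. The lower bounds use discrete designs, and we do not know whether the gap persists when $X$ is uniform on a cube.

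Two further points remain open. First, the optimality of the trade-off in Theorem 5 is supported here only by a bound for polynomial estimators. Second, Theorem 4 determines the exponent of the penalty, but it does not give the efficient risk when $N<kh^{2r-1}$. For $m\ge2$ and unrestricted depth, Theorem 7 indicates that the same penalty persists in that range. For oblique trees, the sample size sufficient for a fixed accuracy has exponent $\lceil d/2\rceil$ in $k$, while our lower bound for polynomial estimators has exponent $\lfloor(d+1)/3\rfloor$. We do not know the correct value.
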